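\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AR}{\mathcal{A}}
\newcommand{\BR}{\mathcal{B}}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\DR}{\mathcal{D}}
\newcommand{\GR}{\mathcal{G}}
\newcommand{\IR}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UR}{\mathcal{U}}
\newcommand{\VR}{\mathcal{V}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\cp}{\operatorname{Cap}}
\newcommand{\cq}{\hfill$\diamond$\medskip}
\newcommand{\dem}{\noindent\underline{Proof}: }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Invariance of non-closed sets with respect to stochastic and deterministic control systems}
\author{Claude}
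\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A stochastic control system and the deterministic control system built on its Stratonovich drift are known to have the same closed invariant sets. We extend this equivalence to sets which are not closed. Under the original assumptions (bounded Lipschitz drift, diffusion of class $C^{1,1}_b$) we prove it along a scale of capacities. The scale starts with closed sets, contains finely closed Borel sets modulo polar sets, and ends with all Borel sets modulo Lebesgue null sets. For an arbitrary Borel set $K$, with no exceptional initial points, we show that stochastic invariance under step controls is equivalent to deterministic invariance outside a Haar null set of inputs, provided that the coefficients are smooth and satisfy a rank condition near the closure of $\Kb\setminus K$. Analytic coefficients satisfy this condition. For $C^\infty$ coefficients the second equivalence can fail, even for a locally closed convex set.

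\medskip\noindent
\textit{Keywords:} invariance of Borel sets, Stratonovich drift, control systems, capacity, orbits, quasi-analytic classes.

\noindent
\textit{MSC2020:} 93E03, 60H10, 93B03, 31C15.

\section{Introduction}
Let $W$ be a $d$-dimensional Brownian motion. This note is about the Borel sets $K\subset\R^n$ which are invariant for the control system
\begin{equation}\label{sde}
dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dW_t,\qquad X_0=x,
\end{equation}
that is, which contain $X_t$ almost surely, whatever the time $t$, the control $u$ and the initial point $x\in K$. We compare them with the invariant sets of
\begin{equation}\label{de}
x'(t)=\tilde b(x(t),u(t))+\sigma(x(t),u(t))v(t),\qquad x(0)=x.
\end{equation}
Here $v$ is a second, locally integrable control, and $\tilde b=b-\frac12\sum_iD_x\sigma^i\,\sigma^i$, where the $\sigma^i$ are the columns of $\sigma$.

For closed $K$, Lipschitz $b$ and $\sigma$ of class $C^{1,1}$, the two invariance properties are equivalent. This is due to Da Prato and Frankowska \cite{df}, and a short proof was given by Buckdahn, Quincampoix, Rainer and Teichmann \cite{bqrt}. Later work has enlarged the class of equations: there are invariance criteria for non-Lipschitz diffusions \cite{abi}, for jumps \cite{aj}, in infinite dimension \cite{at} and for rough signals \cite{cm}. These characterizations concern closed sets. For measurable sets the closest result known to us is that of ter Elst, Robinson and Sikora \cite{ers}. They relate the invariance of $L^2(K)$ under a symmetric degenerate elliptic semigroup to its invariance under first order flows.

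Our purpose is to remove the assumption that $K$ is closed. The usual proofs approximate one system by the other and need this assumption to pass to the limit. We obtain three results.

Theorem \ref{main} keeps the assumptions of \cite{bqrt} on the coefficients and allows all controls. For $s\in[0,n]$, let $K^*$ be the set of points at which $K$ is thick for the $s$-dimensional capacity. If $K$ is invariant for either system, even only up to sets of capacity zero, then $K^*$ is invariant for both, from every one of its points. For $s=0$ we have $K^*=\Kb$ and recover the equivalence of \cite{df,bqrt}. The case $s=n-2$ covers finely closed sets modulo polar sets, and the case $s=n$ covers all Borel sets modulo null sets.

Theorem \ref{borel} deals with the Borel set $K$ itself and admits no exceptional initial points. It assumes smoothness and a rank condition near the closure of $\Kb\setminus K$, takes $u$ to be a step control, and discards a Haar null set of controls $v$. Theorem \ref{counter} shows that none of these three restrictions can be dropped. In particular, deterministic invariance does not imply stochastic invariance for locally closed convex sets and $C^\infty$ coefficients.

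The idea behind Theorem \ref{main} is to transport measures instead of points. We approximate each system by the other in such a way that the distortion of distances has bounded moments of all positive and negative orders. Energies of measures then stay bounded, and thickness passes to the limit although membership in $K$ does not. The two approximations are variants of the Wong--Zakai scheme and of the Girsanov shift used for the support theorem in \cite{ms}. Negative moments of the two-point motion are a classical tool for stochastic flows \cite{ku}. Theorem \ref{borel} builds on Sussmann's orbit theorem \cite{su}, on an argument of Bismut \cite{bi}, and on the role of regular controls in the positivity theorem of Ben Arous and L\'eandre \cite{bl}. Under H\"ormander's condition, the Brownian half of Lemma \ref{null} is essentially contained in \cite{bl}. For diffusions and rough equations on orbits see also \cite{ccdo,bo}.

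\section{Main Theorem}
The following assumptions, which are those of \cite{bqrt}, hold throughout. The control set $U$ is a compact metric space. The maps $b:\R^n\times U\to\R^n$ and $\sigma:\R^n\times U\to\R^{n\times d}$ are continuous, and $b$, $\sigma$, $D_x\sigma$ are bounded and Lipschitz in $x$, uniformly in $u$.

We write $\UR$ for the $U$-valued processes which are progressively measurable in the augmented filtration of $W$, and $\AR$ for the deterministic ones. We put $\BR=L^1_{loc}([0,\infty),\R^d)$ and identify the points of $U$ with constant controls. A \emph{step control} is constant in time on each interval of a finite deterministic partition. The solutions of (\ref{sde}) and (\ref{de}) are $X^{x,u}$ and $x^{x,u,v}$.

\begin{definition}
A Borel set $K$ is \emph{invariant for (\ref{sde})} if $P[X^{x,u}_t\in K]=1$ whenever $x\in K$, $u\in\UR$, $t\ge0$. It is \emph{invariant for (\ref{de})} if $x^{x,u,v}(t)\in K$ whenever $x\in K$, $u\in\AR$, $v\in\BR$, $t\geq0$.
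\end{definition}

The $s$-energy of a probability measure $\mu$ on $\R^n$ is
\[
I_0(\mu)=1,\qquad I_s(\mu)=\iint\frac{\mu(dy)\mu(dy')}{|y-y'|^s}\quad(0<s<n),\qquad I_n(\mu)=\int\Big(\frac{d\mu}{dy}\Big)^2dy,
\]
with $I_n(\mu)=\infty$ if $\mu$ has no density. For a Borel set $E$, let $\cp_s(E)$ be the supremum of $1/I_s(\mu)$ over the probability measures carried by $E$, and let $\cp_s(\emptyset)=0$. Thus $\cp_0(E)=1$ for every non-empty $E$, and $\cp_n$ is Lebesgue measure. Restricting $\mu$ to $E$ and normalizing gives
\begin{equation}\label{cap}
\cp_s(E)\ge\mu(E)^2/I_s(\mu).
\end{equation}
In particular, measures of finite energy do not charge sets of capacity zero.

\begin{definition}
A Borel set $K$ is \emph{$s$-quasi-invariant for (\ref{sde})} if, for each constant $u\in U$ and each $t>0$,
\[\cp_s\{x\in K: P[X^{x,u}_t\notin K]>0\}=0.\]
It is \emph{$s$-quasi-invariant for (\ref{de})} if, for each constant $u\in U$, each $v\in\BR$ and each $t>0$,
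\[\cp_s\{x\in K: x^{x,u,v}(t)\notin K\}=0.\]
\end{definition}

We measure the thickness of $K$ at $x$ by $c_j(x)=2^{js}\cp_s(K\cap B(x,2^{-j}))$, $j\ge0$, and set
\[
K^{(s)}=\Big\{x:\limsup_{j\to\infty}c_j(x)>0\Big\},\qquad K^{[s]}=\Big\{x:\sum_jc_j(x)=\infty\Big\}.
\]
The balls are open, so $c_j$ is lower semicontinuous by (\ref{cap}), and both sets are Borel.

\begin{theorem}\label{main}
Let $s\in[0,n]$, let $K$ be a Borel set, and let $K^*$ be either $K^{(s)}$ or $K^{[s]}$. Consider the assertions:\\
a) $K$ is $s$-quasi-invariant for (\ref{sde});\\
b) $K$ is $s$-quasi-invariant for (\ref{de});\\
c) $K^*$ is invariant for (\ref{sde});\\
d) $K^*$ is invariant for (\ref{de}).\\
Each of a), b) implies both c) and d). If $\cp_s(K\triangle K^*)=0$, the four assertions are equivalent. In particular, a set with $K=K^*$ is invariant for (\ref{sde}) if and only if it is invariant for (\ref{de}).
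\end{theorem}

\begin{remark}\rm
The condition $\cp_s(K\triangle K^*)=0$ holds in the following cases.

i) $s=0$ and $K$ is closed. Indeed $K^*=\Kb$. This is the equivalence of \cite{df,bqrt}, including the reduction to constant controls $u$.

ii) $n\ge3$, $s=n-2$, $K^*=K^{[s]}$, and $K$ is closed in the fine topology of Newtonian potential theory. By Wiener's criterion, $K^*$ is the set of points at which $K$ is not thin. Hence $K^*\subset K$, and $K\setminus K^*$ is polar \cite[Chapter 7]{ag}.

iii) $s=n$, $K^*=K^{(n)}$, and $K$ is any Borel set. Now $K^*$ is the set of points of positive upper density, and Lebesgue's density theorem applies. Moreover $(K^*)^*=K^*$. So every Borel set agrees almost everywhere with a set for which the equivalence holds exactly as for closed sets.
\end{remark}

We first construct one step of the two approximations. Fix $u\in U$, which we omit from the notation, $\xi\in\R^d$, and $h\in(0,1]$ with $h|\xi|^2\le1$. Let $\delta=h^3$. For $\theta\in\{0,1\}$ put
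\[
(\beta,\eta)=(\tilde b,\,W_h)\ \text{ if }\theta=0,\qquad(\beta,\eta)=(b,\,h\xi-W_h)\ \text{ if }\theta=1,
\]
and define $S^\theta(y)=Y^y_{h+\delta}$, where
\[
dY^y_t=\beta(Y^y_t)dt+\sigma(Y^y_t)dZ_t,\quad Y^y_0=y,\qquad Z_t=\theta W_t+\delta^{-1}(t-h)^+\eta.
\]
For each value of $W_h$, the map $S^0$ is a solution map of (\ref{de}). For $\theta=1$, conditionally on the past at time $h$, the process $Z$ is a Cameron--Martin shift of $W$. Hence $S^1(y)$ and $X^{y,u}_{h+\delta}$ have equivalent laws. The next lemma says that each of these maps is close to an Euler step of the \emph{other} system.

\begin{lemma}\label{step}
i) For every $q\in\R$ there is $C_q$, independent of $u,\xi,h$, such that for $y\ne y'$
\[E|S^\theta(y)-S^\theta(y')|^q\le e^{C_q(1+|\xi|)h}|y-y'|^q.\]
ii) We have
\[S^0(y)=y+b(y)h+\sigma(y)W_h+R^0,\qquad S^1(y)=y+(\tilde b(y)+\sigma(y)\xi)h+R^1,\]
where $E|R^\theta|^2\le Ch^2$ and $|ER^\theta|\le Ch^{3/2}$, with $C$ independent of $y,u,h$.
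\end{lemma}

\dem i) The difference $\Delta=Y^y-Y^{y'}$ solves a linear equation
\[
d\Delta_t=B_t\Delta_tdt+\sum_iA^i_t\Delta_tdZ^i_t,\qquad A^i_t=\int_0^1D\sigma^i(Y^{y'}_t+\lambda\Delta_t)d\lambda,
\]
with bounded matrices $B_t$, $A^i_t$. It therefore never vanishes. By It\^o's formula, the differentials of $\log|\Delta_t|$ and of $e_t=\Delta_t/|\Delta_t|$ have bounded coefficients in front of $dt$ and $dZ_t$, and
\[
N:=\log\frac{|\Delta_{h+\delta}|}{|\Delta_0|}=\int_0^{h+\delta}\langle a_t,dZ_t\rangle+N',\qquad a^i_t=\langle e_t,A^i_te_t\rangle,\quad|N'|\le Ch.
\]
For $t\le h+\delta$, the variables $\eta$, $e_t-e_0$, $Y^y_t-y$ and $Y^{y'}_t-y'$ are $O(\sqrt h)$ in every $L^p$. Since $D\sigma^i$ is Lipschitz, so is $a_t-a_0$. If $\bar a$ is the average of $a_t$ over $[h,h+\delta]$, then
\[
|EN|\le Ch+|\langle a_0,E\eta\rangle|+E|\langle\bar a-a_0,\eta\rangle|\le C(1+|\xi|)h.
\]
Moreover $|N|\le|\int_0^{h+\delta}\langle a_t,dW_t\rangle|+C(h+|\eta|)$ with $a$ bounded. This gives $EN^4\le Ch^2$ and $Ee^{2|qN|}\le C_q$. The claim follows from $e^{qN}\le1+qN+q^2N^2e^{|qN|}$.

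ii) The error terms below are understood in every $L^p$, $p<\infty$. By Gronwall's lemma, $S^\theta(y)$ differs by $O(\sqrt\delta)=O(h^{3/2})$ from the image of $Y^y_h$ under the time-one flow of the field $\sigma\eta$. This flow is
\[z\mapsto z+\sigma(z)\eta+\tfrac12\sum_{i,j}(D\sigma^i\,\sigma^j)(z)\eta^i\eta^j+O(|\eta|^3).\]
We have $Y^y_h=y+\theta\sigma(y)W_h+O(h)$ and $EY^y_h=y+\beta(y)h+O(h^{3/2})$. Expanding $\sigma$ around $y$, we get
\[
S^\theta(y)=Y^y_h+\sigma(y)\eta+\sum_{i,j}(D\sigma^i\,\sigma^j)(y)\,\eta^i\big(\theta W^j_h+\tfrac12\eta^j\big)+O(h^{3/2}).
\]
The double sum is $O(h)$. Up to $O(h^2)$, its mean is $(b-\tilde b)(y)h$ if $\theta=0$ and $(\tilde b-b)(y)h$ if $\theta=1$. This proves ii).
\cq

Let $\Phi$ be a jointly measurable random map of $\R^n$ such that
\begin{equation}\label{two}
E|\Phi(y)-\Phi(y')|^q\le A_q|y-y'|^q\qquad(q\in\R,\ y\ne y').
\end{equation}
Then the image $\Phi\mu$ of a probability measure $\mu$ satisfies
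\begin{equation}\label{energy}
E\,I_s(\Phi\mu)\le(1+A_{-s}+A_{-n-1})\,I_s(\mu).
\end{equation}
For $s<n$ this is Fubini's theorem. For $s=n$ we use the Poisson kernel $\rho_\varepsilon(z)=c\,\varepsilon(\varepsilon^2+|z|^2)^{-(n+1)/2}$. By Plancherel's theorem, $\iint\rho_\varepsilon(y-y')\mu(dy)\mu(dy')$ increases to $I_n(\mu)$ as $\varepsilon\searrow0$. Also $\rho_\varepsilon(z')\le(1+(|z|/|z'|)^{n+1})\rho_\varepsilon(z)$. So (\ref{energy}) follows by monotone convergence.

The solution maps themselves satisfy (\ref{two}). One can take $A_q=e^{C_qt}$ for (\ref{sde}), by It\^o's formula for $\log|\Delta_t|$, and $A_q=\exp(C_q\int_0^t(1+|v|))$ for (\ref{de}), by Gronwall's lemma.

\begin{lemma}\label{transfer}
Assume a) or b). Fix $x\in\R^n$ and $t>0$. Let $Y$ be either $X^{x,u}_t$ with $u\in\UR$, or $x^{x,u,v}(t)$ with $(u,v)\in\AR\times\BR$. There are random maps $\Phi_k$ such that\\
i) $\Phi_k(x)\to Y$ in probability;\\
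ii) (\ref{two}) holds with constants independent of $k$;\\
iii) if $\mu$ is carried by $K$ and $I_s(\mu)<\infty$, then $\Phi_k\mu$ is almost surely carried by $K$.
\end{lemma}

\dem The constants obtained below depend on the controls only through $\int_0^t|v|$. By the usual approximation of controls \cite[Section 3.2]{kr} and a diagonal argument, we may therefore suppose that the controls take finitely many values and are constant on the intervals of a dyadic partition of $[0,t]$.

For large $k$ put $h=2^{-k}t$. Let $\Phi_k$ be the composition of $2^k$ maps, one for each interval $[lh,(l+1)h)$, formed with the values of the controls on that interval. If $K$ is $s$-quasi-invariant for the system which defines $Y$, we take the solution maps of that system. Otherwise there are two cases.
\begin{itemize}
\item $Y=X_t^{x,u}$ and b) holds. We take $S^0$, with $\xi=0$ and with $W_h$ replaced by $W_{(l+1)h}-W_{lh}$.
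\item $Y=x^{x,u,v}(t)$ and a) holds. We take independent copies of $S^1$, with $\xi=v(lh)$.
\end{itemize}

Successive conditioning and Lemma \ref{step} i) give ii).

For i), only the last two cases need an argument. By Lemma \ref{step} ii), the successive images of $x$ follow the Euler scheme of the equation for $Y$, up to errors with conditional mean $O(h^{3/2})$ and conditional second moment $O(h^2)$. The partial sums of these errors are $O(\sqrt h)$ in $L^2$. The coefficients being Lipschitz, the discrete Gronwall lemma and the convergence of the Euler scheme give i).

For iii), condition on the past and suppose that the current measure has finite energy and is carried by $K$. It does not charge the exceptional sets in the definition of quasi-invariance. By the observations preceding Lemma \ref{step} and Fubini's theorem, its image under the next map is almost surely carried by $K$. This image has finite energy by (\ref{energy}), and we conclude by induction.
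\cq

\noindent{\bf Proof of Theorem \ref{main}.}
\begin{itemize}
\item a) or b) $\Rightarrow$ c) and d): Let $x\in K^*$, and take $Y$ and $\Phi_k$ as in Lemma \ref{transfer}. We must show that $Y\in K^*$ almost surely. Fix $\varepsilon\in(0,1)$. We claim that there are an integer $m$ and $\kappa>0$ such that the events
\[\Omega_j=\{c_{j-m}(Y)\ge\kappa\,c_j(x)\},\qquad j\ge m,\]
all have probability at least $1-\varepsilon$.

Put $r=2^{-j}$ and $\gamma=\cp_s(K\cap B(x,r))$. We may suppose $\gamma>0$. Choose $\mu$ carried by $K\cap B(x,r)$ with $I_s(\mu)\le2/\gamma$. By Lemma \ref{transfer}, (\ref{energy}) and Markov's inequality, there is $L\geq 1$, independent of $j$ and $k$, such that with probability at least $1-\varepsilon$
\[
\Phi_k\mu(K)=1,\qquad I_s(\Phi_k\mu)\le\frac L\gamma,\qquad\Phi_k\mu\big(B(\Phi_k(x),Lr)\big)\ge\frac12.
\]
On this event, by (\ref{cap}), the point $\Phi_k(x)$ belongs to
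\[F=\{z:\cp_s(K\cap B(z,Lr))\ge\gamma/(4L)\}.\]
Letting $k\to\infty$, we get $P[Y\in\overline F]\ge1-\varepsilon$. If $2^m>L$, every $z\in\overline F$ satisfies $\cp_s(K\cap B(z,2^mr))\ge\gamma/(4L)$. This is the claim, with $\kappa=2^{-ms}/(4L)$.

If $K^*=K^{(s)}$, take a subsequence along which $c_j(x)$ is bounded away from $0$. With probability at least $1-\varepsilon$, infinitely many of the corresponding $\Omega_j$ occur, and then $Y\in K^*$.

If $K^*=K^{[s]}$, let $A>0$ and $H=\{\sum_jc_j(Y)\le A\}$. Then
\[A\ge\kappa\sum_{j\ge m}c_j(x)P[\Omega_j\cap H],\qquad P[\Omega_j\cap H]\ge P[H]-\varepsilon.\]
Since $\sum_jc_j(x)=\infty$, this forces $P[H]\le\varepsilon$, for every $A$.

In both cases $P[Y\in K^*]\ge1-\varepsilon$, and $\varepsilon$ is arbitrary.

\item c) $\Rightarrow$ a), when $N=K\triangle K^*$ has capacity zero: Fix $u\in U$ and $t>0$, and let $\mu$ be a probability measure of finite energy carried by $K$. Then $\mu$ is carried by $K^*$. By c), so is its image under $x\mapsto X^{x,u}_t$, almost surely. This image has finite energy by (\ref{energy}), so it does not charge $N$. Hence $\int P[X^{x,u}_t\notin K]\mu(dx)=0$. Thus the exceptional set in a) carries no probability measure of finite energy.

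\item d) $\Rightarrow$ b), under the same condition: The same argument applies to the map $x\mapsto x^{x,u,v}(t)$.
\end{itemize}
\cq

\section{Arbitrary Borel sets}
We now allow neither a modification of $K$ nor exceptional initial points. Fix $u\in U$, again omitted from the notation, and an open set $O$ on which $b$ and $\sigma$ are $C^\infty$. Let $\IR$ be the smallest linear space of vector fields on $O$ which contains $\sigma^1,\dots,\sigma^d$ and is stable under the Lie brackets with $\tilde b,\sigma^1,\dots,\sigma^d$. Put $\IR(x)=\{Y(x):Y\in\IR\}$. Our rank condition is:

\medskip\noindent
{\bf(R)} \emph{$b$ and $\sigma$ are $C^\infty$ on $O$, and $\dim\IR(x)$ is constant along every integral curve in $O$ of each of the fields $\tilde b,\sigma^1,\dots,\sigma^d$.}

\medskip\noindent
It holds under the parabolic H\"ormander condition $\IR(x)=\R^n$. It also holds for all real-analytic coefficients, however degenerate (see \cite{na} or Corollary \ref{dc}).

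Consider the fields $\tilde b+\partial_t,\sigma^1,\dots,\sigma^d$ on $O\times\R$. By the orbit theorem \cite{su}, their orbits are connected immersed submanifolds. The tangent spaces of the orbits form the smallest distribution which contains these fields and is invariant under their flows.

Under (R), this distribution is $\R(\tilde b+\partial_t)\oplus\IR(x)$. Indeed, the latter is spanned by the fields and their brackets, so it is tangent to the orbits. To see that it is invariant, take an integral curve of one of the fields and, locally along the curve, a basis made of such brackets. The pull-backs of the basis by the flow solve a linear differential system, so their span is constant.

For $x\in O$ and $t>0$, the set
\[M_t(x)=\{y:(y,t)\text{ lies in the orbit of }(x,0)\}\]
is therefore empty or a second countable immersed manifold of dimension $m=\dim\IR(x)$. A subset of $M_t(x)$ is \emph{negligible} if it is Lebesgue null in charts. For $m=0$ this means that it is empty.

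A control $v$ is \emph{regular} for $(x,t)$ if its trajectory $x(\cdot)$ stays in $O$ on $[0,t]$ and the vectors
\begin{equation}\label{span}
J_r^{-1}\sigma^i(x(r)),\qquad0\le r\le t,\quad1\le i\le d,
\end{equation}
span a space of dimension $m$. Here $J_r$ is the derivative of $x(r)$ with respect to $x$. Let $\RR_t(x)\subset M_t(x)$ be the set of endpoints $x(t)$ of regular controls.

Finally, a Borel set $B\subset L^1([0,t],\R^d)$ is \emph{Haar null} if some Borel probability measure vanishes on all translates of $B$. Such sets have empty interior and are stable under countable unions \cite{ch}.

\begin{theorem}\label{borel}
Let $K$ be a Borel set. Suppose that (R) holds, for every $u\in U$, on an open set $O$ containing the closure of $\Kb\setminus K$. Then the following are equivalent:\\
a) $P[X^{x,u}_t\in K]=1$ for all $x\in K$, $t>0$ and all step controls $u\in\UR$;\\
b) for all $x\in K$, $t>0$ and all step controls $u\in\AR$, the set
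\[\{v\in L^1([0,t],\R^d):x^{x,u,v}(t)\notin K\}\]
is Haar null;\\
c) $\Kb$ is invariant for (\ref{de}), and $\RR_t(x)\setminus K$ is negligible in $M_t(x)$ for all $u\in U$, $x\in K\cap O$ and $t>0$.
\end{theorem}

For closed $K$ one may take $O=\emptyset$. The set in b) is then open, so it is Haar null only if it is empty.

To treat Brownian paths and controls together we use rough paths. Fix $p\in(2,3)$. Let $\GR$ be the space of geometric $p$-rough paths on $[0,t]$, that is, the closure in $p$-variation of the lifts of smooth paths. We need the following facts \cite[Chapters 9--13]{fv}.
\begin{itemize}
\item Identifying $v$ with the lift of $\int_0^\cdot v$ embeds $L^1=L^1([0,t],\R^d)$ continuously and densely in $\GR$. Addition extends to a continuous action $(\omega,v)\mapsto\omega+v$ of $L^1$ on $\GR$.
\item The Stratonovich lift $\WW$ of $W$ has full support in $\GR$. Its law is quasi-invariant under the addition of step functions.
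\item For fields of class $C_b^\infty$, the equation $dx=\tilde b(x)dr+\sigma(x)d\omega$ has a unique solution. It is smooth in the initial point and in finite-dimensional parameters, and together with these derivatives it is continuous in $\omega$. For $\omega=v$ it solves (\ref{de}), and for $\omega=\WW$ it solves (\ref{sde}) almost surely.
\end{itemize}

Assume (R) and fix $x\in O$, $t>0$. After cutting off the fields, these facts apply as long as the solution stays in $O$. Let $\DR\subset\GR$ be the open set of those $\omega$ for which the solution from $x$ stays in $O$ on $[0,t]$, and let $\Gamma(\omega)$ be its endpoint.

A small piece of an orbit is an embedded manifold to which the fields are tangent. By uniqueness, a solution $(x(r),r)$ which meets this piece agrees, on a two-sided time interval, with the solution of the restricted equation. So the whole solution lies in one orbit and is covered by finitely many of its charts. Applying the facts above chart by chart, we see that $\Gamma:\DR\to M_t(x)$ is continuous for the manifold topology.

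In the same way, if $e_1,\dots,e_m$ are step functions and $e_\lambda=\sum_j\lambda_je_j$, then $\Gamma(\omega+e_\lambda)$ has a derivative in $\lambda$ which is continuous in $(\omega,\lambda)$. Variation of constants gives
\begin{equation}\label{der}
\partial_{\lambda_j}\Gamma(\omega+e_\lambda)\big|_{\lambda=0}=J_t\int_0^tJ_r^{-1}\sigma(x(r))e_j(r)dr.
\end{equation}
These vectors are tangent to $M_t(x)$, so the span of (\ref{span}) has dimension at most $m$. We call $\omega\in\DR$ regular if the dimension is $m$. This holds if and only if the vectors (\ref{der}) are independent for some $e_1,\dots,e_m$. The $e_j$ can then be chosen in any given family of step functions with dense span in $L^1$.

\begin{lemma}\label{inv}
Let $\omega_0\in\DR$ be regular. There are step functions $e_1,\dots,e_m$, a ball $\Lambda\subset\R^m$, and neighbourhoods $\VR$ of $\omega_0$ in $\GR$ and $N$ of $\Gamma(\omega_0)$ in $M_t(x)$, with the following property. For $\omega\in\VR$, all $\omega+e_\lambda$ with $\lambda\in\Lambda$ are regular, and $\lambda\mapsto\Gamma(\omega+e_\lambda)$ is a diffeomorphism from $\Lambda$ onto an open set containing $N$. In particular $\Gamma(\omega_0)\in N\subset\RR_t(x)$.
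\end{lemma}

\dem Apply the inverse function theorem with the continuous parameter $\omega$. For the last assertion, take $\omega\in\VR\cap L^1$.
\cq

The measure which will detect Haar null sets is the law of
\[V=\sum_{k\ge1}2^{-k}g_k\one_{[r_k,t]},\]
where the $r_k$ are uniform on $[0,t]$, the $g_k$ are standard Gaussian in $\R^d$, and all are independent. The series converges uniformly, almost surely.

\begin{lemma}\label{reg}
Let $\zeta$ be $\WW$, or $v_0+V$ with $v_0\in L^1$ fixed. Then $\zeta$ is almost surely regular on the event $\{\zeta\in\DR\}$.
\end{lemma}

\dem The span of the vectors (\ref{span}) with $r\le\varepsilon$ is the same space $S$ for all small $\varepsilon>0$. We show that $S\supset\IR(x)$. Let $\nu\perp S$, and put $f_Y(r)=\langle\nu,J_r^{-1}Y(x(r))\rangle$ for a smooth field $Y$. The functions $f_{\sigma^i}$ vanish near $0$, and
\begin{equation}\label{br}
df_Y=f_{[\tilde b,Y]}dr+\sum_if_{[\sigma^i,Y]}\circ d\zeta^i.
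\end{equation}
It suffices to prove that, if $f_Y$ vanishes near $0$, then so do all the coefficients in (\ref{br}). By induction this gives $\nu\perp\IR(x)$.

For $\zeta=\WW$ we follow \cite{bi}. By Blumenthal's law $S$ is deterministic, so $\nu$ can be taken deterministic and $f_Y$ is a semimartingale up to a positive stopping time. Its quadratic variation vanishes near $0$. Hence so do the $f_{[\sigma^i,Y]}$, and then $f_{[\tilde b,Y]}$.

Let $\zeta=v_0+V$. Almost surely, the $r_k$ are distinct Lebesgue points of $v_0$ and the pairs $(r_k,g_k)$ are dense in $[0,t]\times\R^d$. Suppose that $a_0+\langle a,v_0+V\rangle=0$ almost everywhere on $(0,\varepsilon)$, with $a_0$ and $a$ continuous. Averaging on the left and on the right of $r_k<\varepsilon$, we get $\langle a(r_k),g_k\rangle=0$. By density $a=0$, and then $a_0=0$.
\cq

\begin{lemma}\label{null}
Let $E\subset\R^n$ be a Borel set and $B=\{\omega\in\DR:\Gamma(\omega)\in E\}$.\\
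i) If $E\cap\RR_t(x)$ is negligible, then $P[\WW\in B]=0$, and $P[v_0+V\in B]=0$ for all $v_0\in L^1$.\\
ii) Otherwise $P[\WW\in B]>0$, and $B\cap L^1$ is not Haar null.
\end{lemma}

\dem i) Let $\zeta$ be as in Lemma \ref{reg}. In the second case we condition on $(r_k)$. The law of $\zeta$ is quasi-invariant under the linear combinations of a countable family of step functions with dense span. For $V$, take the products of the $\one_{[r_k,t]}$ with the coordinate vectors of $\R^d$.

For an $m$-tuple $e$ from this family, let $B_e$ be the set of $\omega\in B$ at which the vectors (\ref{der}) are independent. By Lemma \ref{reg} it is enough to show that $P[\zeta\in B_e]=0$. Fix $\omega\in\GR$ and consider the set $\{\lambda:\omega+e_\lambda\in B_e\}$. Near each of its points, $\lambda\mapsto\Gamma(\omega+e_\lambda)$ is a diffeomorphism, which sends this set into $E\cap\RR_t(x)$ by Lemma \ref{inv}. So the set is Lebesgue null. By Fubini's theorem $P[\zeta+e_\lambda\in B_e]=0$ for some $\lambda$, and quasi-invariance concludes.

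ii) Some $y\in\RR_t(x)$ has the property that $E$ meets each of its neighbourhoods in a non-negligible set. Apply Lemma \ref{inv} to a regular control with endpoint $y$. For every $\omega\in\VR$, the set $\{\lambda\in\Lambda:\omega+e_\lambda\in B\}$ has positive measure. By Fubini's theorem, for any random $\zeta$ with $P[\zeta\in\VR]>0$ there is $\lambda$ with $P[\zeta+e_\lambda\in B]>0$.

This applies to $\WW$, and quasi-invariance gives $P[\WW\in B]>0$. Since $L^1$ is separable, it also applies to a suitable translate of any random element of $L^1$. So $B\cap L^1$ is not Haar null.
\cq

\noindent{\bf Proof of Theorem \ref{borel}.}
Each of the three assertions implies that $\Kb$ is invariant for both systems. For a) and c), this is Theorem \ref{main} with $s=0$. Under b), the complement of a Haar null set is dense, so continuity in $v$ and $x$ gives $x^{x,u,v}(t)\in\Kb$ for all $x\in\Kb$, $u\in U$ and $v\in\BR$. Theorem \ref{main} then applies again.

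We shall use the following observation.
\begin{quote}
$(*)$ If $\gamma:[0,t]\to\Kb$ is continuous, $\gamma(0)\in K$ and $\gamma(t)\notin K$, there is a rational $r\in[0,t)$ with $\gamma(r)\in K$ and $\gamma([r,t])\subset O$.
\end{quote}
If $\gamma$ stays in $O$, take $r=0$. Otherwise let $r_0<t$ be the last time at which $\gamma$ is outside $O$. Then $\gamma(r_0)$ is not in the closure of $\Kb\setminus K$, so any rational $r$ slightly larger than $r_0$ will do.
\begin{itemize}
\item a) $\Rightarrow$ c) and b) $\Rightarrow$ c) follow from Lemma \ref{null} ii) with $E=\R^n\setminus K$.

\item c) $\Rightarrow$ a): By conditioning at the switching times we may take $u$ constant. By $(*)$, the event $\{X^{x,u}_t\notin K\}$ is covered, up to a null set, by countably many events
\[\{X^{x,u}_r\in K,\quad X^{x,u}\text{ stays in }O\text{ on }[r,t],\quad X^{x,u}_t\notin K\}.\]
Each has probability zero, by the Markov property at time $r$ and Lemma \ref{null} i).

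\item c) $\Rightarrow$ b): Write $x(\cdot)=x^{x,u,v}$. If $x(t)\notin K$, there is an interval $[t',t'']$ of the partition of $[0,t]$ defined by $u$ such that $x(t')\in K$ and $x(t'')\notin K$. By $(*)$ applied to this interval, the set in b) is covered by countably many Borel sets
\[B'=\{v:x(r)\in K,\ x([r,t''])\subset O,\ x(t'')\notin K\},\qquad t'\le r<t''.\]
Construct $V$ on $[r,t'']$ and extend it by zero. Adding $V$ to a control $v_0$ does not change $x(r)$. So Lemma \ref{null} i) gives $P[v_0+V\in B']=0$ for every $v_0$, and $B'$ is Haar null.
\end{itemize}
\cq

\begin{remark}\rm
If $\IR(x)=\R^n$ on $O$ for every $u$, then c) takes a simple form: \emph{$\Kb$ is invariant for (\ref{de}), and $K$ contains almost every point of the interior of $\Kb$.}

Indeed, if $\Kb$ is invariant, the open sets $\RR_t(x)$ with $x\in K\cap O$ lie in $O\cap\operatorname{int}\Kb$. It suffices to see that they cover this set. Starting from one of its points $y$, run the system with drift $-\tilde b$ for a short time $t$ under a regular control, which exists by the proof of Lemma \ref{reg}. By Lemma \ref{inv}, the endpoints of regular controls fill an open set which meets $\Kb$ and hence contains some $x\in K$. Reversing time, we get $y\in\RR_t(x)$.
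\end{remark}

\section{Counterexamples}
In this section $n=4$, $d=1$, $x=(\tau,z,y,w)$ and $\sigma=(0,1,0,0)$, so that $\tilde b=b$. We consider the convex, locally closed set
\[K=\{w>0\}\cup\{w=0,\ \tau<1\}.\]

\begin{theorem}\label{counter}
Let $\varepsilon\in(0,1)$.\\
i) There is an uncontrolled drift $b\in C^\infty_b$ such that $K$ is invariant for (\ref{de}), whereas the solution of (\ref{sde}) from the origin satisfies $P[X_1\in K]<\varepsilon$.\\
ii) There are a compact set $U$ and a drift $b$, real-analytic in $x$, such that $K$ is invariant for (\ref{de}), whereas $P[X^{0,u}_1\in K]<\varepsilon$ for some $u\in\UR$.\\
iii) For $b=(1,0,0,\sin^2z)$, the set $K$ is invariant for (\ref{sde}) but not for (\ref{de}).
\end{theorem}

Thus in Theorem \ref{borel} one can neither replace (R) by smoothness, nor allow all of $\UR$ in a), nor require the set in b) to be empty. In the proof, the coordinate $y$ records enough of the path of $z$ to certify that its variation is infinite. Coding a Brownian path in one real number is a device used for another purpose by Walsh \cite{wa}.

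\medskip
\dem i) Put $t_k=k/(k+1)$, $k\geq1$. Almost every Brownian path $h$ satisfies
\begin{equation}\label{var}
\sum_k|h(t_{k+1})-h(t_k)|=\infty,\qquad h(t_k)\notin2^{-k}\mathbb Z\ \text{ for all }k.
\end{equation}
Choose a compact set $\CR\subset C([0,1])$ of such paths with Wiener measure greater than $1-\varepsilon$. By compactness there are disjoint closed intervals $I_k\subset(0,1)$ around the $t_k$ such that the compact set $Z_k=\{h(t):h\in\CR,\ t\in I_k\}$ does not meet $2^{-k}\mathbb Z$.

Let $\alpha_k$ be smooth, supported in $I_k$, with integral $1$. Let $q_k\in C_c^\infty(\R)$ be equal to $\lfloor2^kz\rfloor$ on $Z_k$, and let $N_k$ bound $|q_k|$. Choose $a_k>0$ decreasing so fast that
\begin{equation}\label{lac}
a_k>2\sum_{j>k}N_ja_j\quad\text{for all }k,\qquad g(\tau,z):=\sum_ka_k\alpha_k(\tau)q_k(z)\in C^\infty_b.
\end{equation}
The set
\[G=\Big\{\Big(t,\,h(t),\,\int_0^tg(r,h(r))dr\Big):t\in[0,1],\ h\in\CR\Big\}\subset\R^3\]
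is compact. We claim that no curve $(t,z(t),y(t))$ with $z$ and $y$ absolutely continuous and $y'=g(t,z)$ stays in $G$ on an interval $[r,1]$, $r<1$.

Suppose that such a curve exists. After increasing $r$, we may assume that $r$ lies between $I_{l-1}$ and $I_l$ for some $l$. Since the curve is in $G$ at time $r$, we have $y(r)=\sum_{k<l}a_kn_k$ with integers $|n_k|\le N_k$. For $k\ge l$, the connected set $z(I_k)$ lies in $Z_k$. So $q_k(z(\cdot))$ is constant on $I_k$, equal to $n_k:=\lfloor2^kz(t_k)\rfloor$. Hence $y(1)=\sum_{k\geq1}a_kn_k$.

The curve is also in $G$ at time $1$, so $y(1)=\sum_{k\geq 1}a_k\lfloor2^kh(t_k)\rfloor$ for some $h\in\CR$. By (\ref{lac}) the two expansions have the same digits. Therefore $|z(t_k)-h(t_k)|<2^{-k}$ for $k\ge l$. By (\ref{var}), $z$ has infinite variation on $[r,1]$. This contradiction proves the claim.

Now take $f\ge0$ in $C_b^\infty(\R^3)$ with zero set $G$, and put
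\[b=\big(1,\,0,\,g(\tau,z),\,f(\tau,z,y)\big).\]
Along solutions of (\ref{de}), $w$ is nondecreasing. If the solution starts with $w=0$ and $\tau<1$, the claim shows that $w>0$ when $\tau=1$. So $K$ is invariant for (\ref{de}). On the event $\{W\in\CR\}$, however, the first three coordinates of the solution of (\ref{sde}) from the origin stay in $G$ up to time $1$. At that time $\tau=1$ and $w=0$, so $X_1\notin K$.

ii) Take $U=G$ and
\[b(x,u)=\Big(1,\,0,\,g(u_1,u_2),\,\frac{D}{1+D}\Big),\qquad D=|(\tau,z,y)-u|^2.\]
Along a solution of (\ref{de}), $w$ remains zero on an interval only if $u=(\tau,z,y)$ almost everywhere on it. Then $(\tau,z,y)$ stays in $G$ and $y'=g(\tau,z)$, so $K$ is invariant as before. In (\ref{sde}), use $u_t=(t,W_t,\int_0^tg(r,W_r)dr)$ when this point is in $G$, and a fixed point of $G$ otherwise. Again $X^{0,u}_1\notin K$ on $\{W\in\CR\}$.

iii) For (\ref{sde}), $w$ is almost surely strictly increasing. For (\ref{de}), the control $v=0$ leads from the origin to $(1,0,0,0)\notin K$.
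\cq

The threshold between analytic and smooth coefficients can be located exactly. Let $M_0=1$, let $M_k/k!$ be nondecreasing and log-convex, and let $M_{k+1}\le C^{k+1}M_k$. The Denjoy--Carleman class $C^M$ consists of the smooth functions which satisfy, on each compact set, bounds of the form $|\partial^\alpha F|\le A^{|\alpha|+1}M_{|\alpha|}$. It is stable under products, differentiation, composition and the solution of ordinary differential equations \cite{ko,rs}. It is quasi-analytic if and only if $\sum_kM_{k-1}/M_k=\infty$ \cite[Section 1.3]{ho}.

\begin{corollary}\label{dc}
Assertions a) and b) of Theorem \ref{borel} are equivalent in all dimensions, for all Borel sets and for all coefficients of class $C^M$ in $x$ which satisfy the assumptions of Section 2, if and only if $C^M$ is quasi-analytic.
\end{corollary}

\dem Let $C^M$ be quasi-analytic. We check (R) on $\R^n$ by the usual argument for analytic fields. Let $\varphi_r$ be the flow of $Z\in\{\tilde b,\sigma^1,\dots,\sigma^d\}$, and let $Y\in\IR$ and $\nu\perp\IR(x)$. The function
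\[r\mapsto\langle\nu,D\varphi_r(x)^{-1}Y(\varphi_r(x))\rangle\]
is of class $C^M$. Its derivatives at $0$ are $\langle\nu,\operatorname{ad}_Z^kY(x)\rangle=0$, so it vanishes identically. Thus $\dim\IR(\varphi_r(x))\le\dim\IR(x)$, and reversing the flow gives equality. Theorem \ref{borel} applies.

Suppose now that $\sum_kM_{k-1}/M_k<\infty$. For any summable sequence $\ell_0\ge\ell_1\ge\dots>0$ there is a smooth probability density $\rho$, supported in $[0,\sum_k\ell_k]$, with $|\rho^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$ \cite[Theorem 1.3.5]{ho}. Take $\ell_k=\min(\ell_0,2M_{k-1}/M_k)$ with $\ell_0$ small. This gives densities with arbitrarily small support and with finite norm
\[\|F\|=\sup_\alpha\|\partial^\alpha F\|_\infty/M_{|\alpha|}.\]
Since $M_jM_k\le M_{j+k}$, tensor products of functions of finite norm have finite norm.

In the proof of Theorem \ref{counter} i), let $\alpha_k$ be a translate of such a density, and let $q_k$ be the convolution of such a density with a truncation of $\lfloor2^kz\rfloor$. If the $a_k$ decrease fast enough, then $\|g\|<\infty$. For $f$, take a norm-convergent sum of positive multiples of tensor products of translated densities, supported outside $G$, whose positivity sets cover $\R^3\setminus G$. Then $b$ is of class $C^M$, assertion b) holds, and assertion a) fails.
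\cq

\end{document}
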